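# A Short Proof for Greedy Learning of the Causal Graph of a Markov Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chatterjee, Rawat, Vishwanath and Sanghavi state that a greedy algorithm learns the causal graph of a $p$-dimensional Markov process from $O(\log p)$ consecutive samples. We give a short, self-contained analysis consisting of one estimation lemma and one loop invariant. The statement needs a correction: on a three-node example that meets all of its hypotheses, one test in the algorithm rejects every true parent. With that test deleted, we prove the theorem under its original assumptions and with its original sample and time bounds. For the algorithm with the test, the same proof shows that, with high probability, the output is correct exactly when the final list of rejected nodes is empty.

## I. INTRODUCTION

Suppose that each of $p$ discrete time series is updated from its own last value and the last values of a few others, its *parents*. The task is to find all parent sets from a single trajectory. The main result of [1, Theorem V.1] says that, under four assumptions, a greedy algorithm does so with probability $1-\delta$ in $O(p^4)$ steps, provided that

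$$
n=\Omega\!\left(\frac{T}{\lambda\bar\epsilon^{2}}\,\ln\frac{(p|\mathcal X|)^{\eta^d+\eta+1}}{\delta}\right). \tag{1}
$$

Here $n$ is the length of the trajectory, $T$ the mixing time, $\mathcal X$ the alphabet and $\eta$ the maximum degree. The other parameters are defined in Sec. V.

Taken literally, this statement cannot be proved. The *lag test* in line 9 of the algorithm can discard true parents however large $n$ is. We prove the statement with that test deleted, and we characterize when the algorithm succeeds with the test kept.

The argument in [1] lifts the process to a chain on triples, imports a multiplicative Chernoff bound for nonreversible chains [2], estimates every marginal probability to small relative error, and imports a continuity bound for entropy. Our simplification is that relative error is never needed. A smoothed logarithmic loss is bounded, so additive error on events suffices, and additive error follows in a few lines from Azuma's inequality. This removes the lifted chain, both imported bounds, and all use of a minimum probability $\lambda$. It also replaces the product of $1/\lambda$ and the logarithm in (1) by a sum.

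Secs. II–IV fix the model, the notation and the algorithm. Sec. V states the results, Sec. VI gives the counterexample, and Sec. VII contains the proofs.

### A. Related Work

Greedy selection by conditional entropy was analyzed for independent samples in [3]. Variants that remove spurious nodes appear in [4], [5]. Our treatment of filtering and pruning follows [1]. The closest later work we know is [6]. It treats a particular family of processes with a different greedy rule, and combines a spectral concentration theorem with an eigenvalue estimate. A short proof of spectral concentration was recently given in [7], but the gap it requires can be zero for a rapidly mixing nonreversible chain.

The devices in our estimation lemma are known. Paulin [8] uses blocks of length comparable to $T$ to obtain martingale bounds linear in $T$. Bounding total variation by a union over events is classical [9]. The logarithmic-loss view of conditional entropy is used for structure learning in [10], and continuity bounds independent of the conditioning alphabet are proved in [11], [12]. We prove the forms we need directly.

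Our counterexample is in the spirit of the exclusive-or examples of [13]. Related failures of delay detection are discussed in [14].

## II. PROBLEM SETTING

Let $\mathbf X^t=(X_v^t)_{v\in\mathcal V}$ be a stationary Markov chain on $\mathcal X^{\mathcal V}$, where $|\mathcal V|=p\ge2$ and $2\le|\mathcal X|<\infty$. Its stationary law is $\pi$ and its kernel is

$$
P(\mathbf x,\mathbf y)=\prod_{i\in\mathcal V}P_i\big(y_i\mid x_i,x_{\mathrm{pa}(i)}\big),\qquad \mathrm{pa}(i)\subseteq\mathcal V\setminus\{i\}. \tag{2}
$$

The causal graph $\mathcal G$ has an edge $j\to i$ for each $j\in\mathrm{pa}(i)$. Degrees and distances refer to its underlying undirected graph. We observe $\mathbf X^1,\dots,\mathbf X^n$.

Write $\|\mu-\nu\|=\max_E(\mu(E)-\nu(E))$ for total variation distance, and let $T\ge1$ be the $0.1$-mixing time. Any two rows of $P^T$ are within $1/5$ of each other, so $P^T$ contracts total variation by a factor $1/5$. Hence

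$$
\|P^t(\mathbf x,\cdot)-\pi\|\le 5^{-\lfloor t/T\rfloor}\quad\text{for all }\mathbf x,\ t. \tag{3}
$$

## III. PRELIMINARIES

Superscripts $-1$ and $-2$ denote delays of one and two steps. Logarithms are natural. For a fixed node $i$, put

$$
\begin{aligned}
h(A)&=H(X_i\mid X_i^{-1},X_A^{-1}),\\
g(k|A)&=h(A)-h(A\cup\{k\}),\\
\ell(k|A)&=h(A\cup\{k\})-H(X_i\mid X_i^{-1},X_A^{-1},X_k^{-2}).
\end{aligned}
$$

Thus $g$ is the gain from observing $k$, and $\ell$ is the advantage of observing it at lag two instead of lag one. A hat means that the entropies are computed from empirical laws along the trajectory.

By (2), $X_i$ is independent of the past given $X_i^{-1}$ and $X_{\mathrm{pa}(i)}^{-1}$. Therefore

$$
g(k|A)=\ell(k|A)=0\quad\text{for all }k,\text{ whenever }A\supseteq\mathrm{pa}(i). \tag{4}
$$

Let $I$ be the set of *indirect ancestors* of $i$: the nodes outside $\mathrm{pa}(i)\cup\{i\}$ with a directed path to $i$. A set of nodes is *clean* if it is disjoint from $I\cup\{i\}$.

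We use two textbook inequalities.

- *Azuma's inequality.* If a martingale starts at $0$ and has $K$ increments, each of absolute value at most $c$, then its final value exceeds $a>0$ with probability at most $\exp(-a^2/(2Kc^2))$.
- *Gibbs' inequality.* $H(Y|Z)\le\mathbb E[-\ln q(Y|Z)]$ for every conditional distribution $q$.

## IV. ALGORITHM

In this notation, the algorithm of [1, Fig. 3] runs as follows for each node $i$.

1. **Filtering.** Set $F=\{j\ne i:\hat g(j|\emptyset)\ge\epsilon\}$ and $A=\mathrm{Rej}=\emptyset$.
2. **Greedy.** While some $k\in F\setminus(A\cup\mathrm{Rej})$ has $\hat g(k|A)>\epsilon$, choose such a $k$ with the largest $\hat g(k|A)$.
   - *Lag test:* if $\hat\ell(k|A)>\epsilon$, add $k$ to $\mathrm{Rej}$.
   - Otherwise add $k$ to $A$ and reset $\mathrm{Rej}=\emptyset$.
3. **Pruning.** Visit each $j\in A$ once, and delete it if $\hat g(j|A\setminus\{j\})<\epsilon$. Output $A$.

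Step 3 is the rule used in the text and proof of [1]. Line 18 of its pseudocode misprints the condition.

We say that the algorithm *stalls* if $\mathrm{Rej}\ne\emptyset$ when Step 2 ends. The algorithm *without the lag test* always adds the chosen $k$ to $A$.

## V. MAIN RESULTS

### A. Assumptions

Let $\eta,d\ge1$ be integers, let $0<\delta<1$ and $0<\bar\epsilon\le1$, and set $\epsilon=2\bar\epsilon\ln(|\mathcal X|/\bar\epsilon)$. The hypotheses of [1], imposed at every node $i$, are the following.

*Assumption 1:* Degrees are at most $\eta$, and positive transition probabilities are at least $\lambda$.

*Assumption 2:* $g(j|A)>2\epsilon$ for every clean $A$ and every parent $j\notin A$.

*Assumption 3:* $\ell(k|B)>2\epsilon$ for every $k\in I$ and every $B\subseteq\mathcal V\setminus\{i\}$.

*Assumption 4:* $g(j|\emptyset)<2\epsilon$ for every non-ancestor $j$ at distance at least $d$ from $i$.

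Assumption 3 is stronger than it looks: by (4), the choice $B=\mathrm{pa}(i)$ forces $I=\emptyset$. To cover graphs with indirect ancestors as well, we work with the following two conditions.

*Assumption 3′:* $\ell(k|A)>2\epsilon$ for every $k\in I$ and every clean $A\not\supseteq\mathrm{pa}(i)$.

*Assumption 4′:* $g(j|\emptyset)\le\epsilon/2$ for every non-ancestor $j$ at distance greater than $d$ from $i$.

The threshold in Assumption 4′ is chosen to lie below that of the filter. No case of the original theorem is lost, because Assumption 3 implies Assumption 3′ and also Assumption 4′ with $d=2$ (Sec. VII).

### B. Theoretical Guarantees

**Theorem V.1.** *Suppose that degrees are at most $\eta$ and that Assumptions 2, 3′ and 4′ hold. Let $m=\min\{\eta^d+\eta+1,\ p+1\}$, $C=4\cdot10^5$, and*

$$
n\ge\frac{CT}{\bar\epsilon^{2}}\left(|\mathcal X|^m+\ln\frac{(3p)^m}{\delta}\right). \tag{5}
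$$

*With probability at least $1-\delta$, the following hold for all nodes $i$ simultaneously.*

*(a) The algorithm outputs $\mathrm{pa}(i)$ if and only if it does not stall.*

*(b) It does not stall if, for every clean $A\not\supseteq\mathrm{pa}(i)$, some parent $j\notin A$ has $\ell(j|A)\le\epsilon/2$.*

*(c) If $I=\emptyset$, the algorithm without the lag test outputs $\mathrm{pa}(i)$.*

*Both versions use $O(p^4)$ entropy evaluations in total.*

**Corollary V.2 (the theorem of [1], corrected).** *Under Assumptions 1–4 and the sample bound (1), the following holds with probability at least $1-\delta$. The algorithm without the lag test recovers $\mathcal G$, and the algorithm with the test recovers $\mathcal G$ unless it stalls at some node. The complexity is $O(p^4)$.*

The implied constant in (1) depends at most on $\eta$ and $|\mathcal X|$, which [1] treats as constants. After its equation (12), [1] uses $\lambda$ in a second sense, as a lower bound on the probability of every value of $(X_i,X_A^{-1},X_k^{-2})$ for $|A|\le\eta^d+\eta-1$. With that meaning of $\lambda$ and $d\ge2$, our constant is absolute.

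**Remark V.3.** The degree bound and Assumption 4′ serve only to limit $|A|$. Both can be dropped if one takes $m=3+\lfloor\epsilon^{-1}\ln|\mathcal X|\rfloor$. Indeed, each addition to $A$ lowers $\hat h(A)\in[0,\ln|\mathcal X|]$ by more than $\epsilon$, so $|A|+3\le m$ throughout. This potential argument is taken from [4]–[6].

## VI. EXAMPLES

In this section entropies and $\epsilon$ are measured in bits.

**The lag test can reject every parent.** Let $a^t,b^t,u^t,w^t$ be independent fair bits. On the alphabet $\{0,1\}^4$, define

$$
\begin{aligned}
X_1^t&=(a^t,\ u^t,\ u^{t-1},\ 0),\\
X_2^t&=(b^t,\ w^t,\ w^{t-1},\ 0),\\
X_3^t&=(u^{t-2},\ w^{t-2},\ a^{t-1}\oplus w^{t-1},\ b^{t-1}\oplus u^{t-1}).
\end{aligned}
$$

This chain has the form (2), with graph $1\to3\leftarrow2$ and $T\le3$. Take $i=3$. The previous value

$$
X_3^{t-1}=(u^{t-3},\ w^{t-3},\ a^{t-2}\oplus w^{t-2},\ b^{t-2}\oplus u^{t-2})
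$$

is independent of $X_3^t$. Given this value, $X_1^{t-1}$ reveals only the first bit of $X_3^t$. In contrast, $X_1^{t-2}$ reveals the first two, because it contains both $u^{t-2}$ and the key $a^{t-2}$. In each case the remaining bits stay jointly uniform. Node 2 is symmetric, so

$$
h(\emptyset)=4,\quad h(\{1\})=h(\{2\})=3,\quad h(\{1,2\})=0,\quad \ell(1|\emptyset)=\ell(2|\emptyset)=1.
$$

Assumption 1 holds with $\eta=2$ and $\lambda=1/16$. Assumption 2 holds for every $\epsilon<1/2$. Assumption 3 is void. Assumption 4 is void at node 3, and holds at nodes 1 and 2 by (4).

By the ergodic theorem the empirical entropies converge to the true ones. With probability tending to one, the lag test therefore rejects both parents of node 3, and the output is $\emptyset$. This contradicts [1, Theorem V.1] as printed.

The second meaning of $\lambda$ does not help. Replace each node's update, independently and with a small probability, by a uniform symbol. Every finite trajectory then has positive probability, the graph is unchanged, and the strict inequalities above persist by continuity.

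**Theorem V.1 allows indirect ancestors.** Let the $X_1^t$ be independent fair bits, and put $X_2^t=X_1^{t-1}$ and $X_3^t=X_2^{t-1}$. A parent missing from a clean set always has $g=1$ and $\ell=-1$. The indirect ancestor 1 of node 3 has $\ell(1|\emptyset)=1$. Thus parts (a) and (b) apply with $d=2$ and $\epsilon<1/2$, although Assumption 3 fails.

## VII. PROOF OF THEOREM V.1

We first show that all entropies of few variables are estimated accurately. The rest of the proof is deterministic.

**Lemma VII.1.** *If (5) holds, then with probability at least $1-\delta$,*

$$|\hat H(Y|Z)-H(Y|Z)|<\epsilon/4$$

*for every list $(Y,Z)$ of at most $m$ of the $3p$ variables $X_v,X_v^{-1},X_v^{-2}$, where $Y$ is a single variable.*

*Proof:* Put $\alpha=\bar\epsilon/20$ and $L=T+2\le3T$. Fix a list, with law $\mu$ and empirical law $\hat\mu$, and fix a set $E$ of its values. The list is observed at $n'\ge n-2\ge n/2$ times. For each such time $t$, let $f_t$ be the indicator that its value lies in $E$, minus $\mu(E)$.

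Let $\mathcal F_s=\sigma(\mathbf X^1,\dots,\mathbf X^s)$, with $\mathcal F_0$ trivial. Since $f_t$ depends only on $\mathbf X^{t-2},\mathbf X^{t-1},\mathbf X^t$, (3) gives

$$|\mathbb E[f_t\mid\mathcal F_s]|\le5^{-\lfloor(t-s)/L\rfloor}\qquad(t>s).$$

Summing over $t>s$ shows that the martingale $M_s=\mathbb E[\sum_tf_t\mid\mathcal F_s]$ is within $5L/4$ of $\sum_{t\le s}f_t$. Hence $|M_{s+L}-M_s|\le L+5L/2<4L$.

The martingale $M_0,M_L,M_{2L},\dots$ goes from $0$ to $n'(\hat\mu(E)-\mu(E))$ in $\lceil n/L\rceil\le2n/L$ steps. By Azuma's inequality,

$$
\mathbb P\big[\hat\mu(E)-\mu(E)>\alpha\big]\le\exp\!\left(-\frac{\alpha^2n}{256L}\right)\le\exp\!\left(-\frac{\bar\epsilon^2n}{CT}\right).
$$

Padding short lists by repetition, there are at most $(3p)^m$ lists, and at most $2^{|\mathcal X|^m}$ sets $E$ for each. By (5) and a union bound, with probability at least $1-\delta$ every list has $\|\hat\mu-\mu\|\le\alpha$.

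On this event, put $q(y|z)=(1-\alpha)\mu(y|z)+\alpha/|\mathcal X|$, where $\mu(\cdot|z)$ is an arbitrary distribution if $\mu(z)=0$. Then $0\le-\ln q\le\ln(|\mathcal X|/\alpha)$. Gibbs' inequality and $-\ln(1-\alpha)\le2\alpha$ give

$$
\begin{aligned}
\hat H(Y|Z)\le\mathbb E_{\hat\mu}[-\ln q]
&\le\mathbb E_\mu[-\ln q]+\alpha\ln(|\mathcal X|/\alpha)\\
&\le H(Y|Z)+2\alpha+\alpha\ln(|\mathcal X|/\alpha).
\end{aligned}
$$

The same argument applies with $\mu$ and $\hat\mu$ exchanged. Since $2+\ln20<8\ln2\le8\ln(|\mathcal X|/\bar\epsilon)$, the error is less than $9\alpha\ln(|\mathcal X|/\bar\epsilon)=9\epsilon/40<\epsilon/4$. ∎

*Proof of Theorem V.1:* Work on the event of Lemma VII.1 and fix $i$. Let $\mathcal N$ be the set of nodes outside $I\cup\{i\}$ within distance $d$ of $i$. It is clean, it contains $\mathrm{pa}(i)$, and $|\mathcal N|\le\eta\sum_{r=0}^{d-1}(\eta-1)^r\le\eta^d$.

Each $\hat g(j|\emptyset)$ has error less than $\epsilon/2$. Assumptions 2 and 4′ therefore give

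$$\mathrm{pa}(i)\subseteq F\subseteq\mathcal N\cup I.$$

*The invariant is $A\subseteq\mathcal N$.* It holds initially. Suppose it holds at some stage, and let $k\in F\setminus A$. The entropies in $g(k|A)$ and $\ell(k|A)$ involve at most $|A|+3\le p+1$ variables. If $k\in\mathcal N$, then $|A|\le\eta^d-1$. If $k\in I$, then $|A|\le\eta^d$ and $\eta\ge2$. In both cases $|A|+3\le m$, so $\hat g(k|A)$ and $\hat\ell(k|A)$ have error less than $\epsilon/2$. There are now two possibilities.

(i) If $A\supseteq\mathrm{pa}(i)$, then by (4) no $k\in F\setminus A$ has $\hat g(k|A)>\epsilon$.

(ii) If $A\not\supseteq\mathrm{pa}(i)$, then every missing parent $j$ has $\hat g(j|A)>\epsilon$ by Assumption 2, and every $k\in F\cap I$ has $\hat\ell(k|A)>\epsilon$ by Assumption 3′.

In neither case can a node of $I$ be added to $A$. This proves the invariant.

The list $\mathrm{Rej}$ is reset whenever $A$ changes. So, when the loop ends,

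$$\mathrm{Rej}=\{k\in F\setminus A:\hat g(k|A)>\epsilon\}.$$

By (i) and (ii), the algorithm stalls exactly when $A$ misses a parent. Pruning only deletes nodes, so in that case the output is wrong.

Otherwise $\mathrm{pa}(i)\subseteq A\subseteq\mathcal N$. For any such set and any $j\in A$, the gain $g(j|A\setminus\{j\})$ exceeds $2\epsilon$ if $j$ is a parent, by Assumption 2, and is zero if not, by (4). Its estimate has error less than $\epsilon/2$. Each pruning step therefore keeps a parent or deletes a non-parent, and the output is $\mathrm{pa}(i)$. This proves (a).

At a stall, every missing parent $j$ lies in $\mathrm{Rej}$ by (ii). Thus $\hat\ell(j|A)>\epsilon$, and so $\ell(j|A)>\epsilon/2$. This proves (b).

If $I=\emptyset$, then $F\subseteq\mathcal N$ and the invariant holds without the lag test. By (ii) the loop cannot end while a parent is missing, and pruning works as above. This proves (c).

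For each node there are at most $p$ additions to $A$, and at most $p$ rejections for each value of $A$. Each iteration evaluates $O(p)$ entropies. The total over all nodes is $O(p^4)$. ∎

*Proof of Corollary V.2:* As noted in Sec. V-A, Assumption 3 forces $I=\emptyset$ at every node, so Assumption 3′ holds. It also follows that each set $S_i=\{i\}\cup\mathrm{pa}(i)$ contains the parents of all its members.

If $i$ and $j$ are at distance greater than two, then $S_i$ and $S_j$ are disjoint. By (2), the processes on these two sets evolve independently from any fixed initial state. By (3), they are then also independent at stationarity. Hence $g(j|\emptyset)=0$, and Assumption 4′ holds with $d=2$.

Parts (a) and (c) of Theorem V.1 now apply with $m=\min\{\eta^2+\eta+1,\ p+1\}$. For fixed $\eta$ and $|\mathcal X|$, the right side of (5) is $O(T\bar\epsilon^{-2}\ln(p/\delta))$. Since $\lambda\le1$, the bound (1) suffices.

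Finally, suppose that $d\ge2$ and that $\lambda$ has its second meaning. Summing over the values of a list of $m$ variables gives $|\mathcal X|^m\le1/\lambda$. Therefore

$$
|\mathcal X|^m+\ln\frac{(3p)^m}{\delta}\le\frac3\lambda\,\ln\frac{(p|\mathcal X|)^{\eta^d+\eta+1}}{\delta},
$$

and (1) suffices with the absolute constant $3C$. ∎
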